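# Optimal failure rates of upper confidence bound policies for bandit problems with history-dependent targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Many bandit problems value an outcome by a score that depends on the past, such as its improvement over the record, its novelty, or the prediction of a model trained on earlier outcomes. Kikkawa and Ohno unified such problems through an oracle quantity and a count of failures, assuming a confidence interval that narrows with the number of pulls. Such an interval need not exist, because the score is built from the data used to evaluate it. In this study, we determine the optimal failure rates without that assumption, for arbitrary outcome distributions and arbitrary bounded scores. The governing parameter is the quadratic variation $V$ of the sequence of scores. One deterministic policy, which does not know $V$, has regret $\tilde O(\sqrt{KTV})$ against the best arm of every round and makes $\tilde O(\sqrt{KTV}/\Delta)$ failures of size at least $\Delta$. Both rates are optimal up to logarithms. If the scores have diminishing returns, a second policy makes $O(K\ln T\ln(1/\Delta)/\Delta^2)$ such failures. This is optimal up to a constant in our feedback model, so history dependence then costs exactly a factor of order $\ln(1/\Delta)$. The policies evaluate each new outcome under earlier scores, which is possible whenever the target is known. Without this information, regret of order $T^{2/3}$ is unavoidable even for bounded $V$.

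## 1 Introduction

In the classical bandit problem, the value of an arm is fixed. In search problems it changes as the search proceeds. A molecule generator is valuable while it produces molecules that beat those already found, differ from them, or look promising to the current model. Kikkawa and Ohno (2024b) describe these situations by an *oracle quantity* $z_{k,t}$, which may depend on the history, and call a pull a *failure* if it does not maximize this quantity. They ask when an upper confidence bound (UCB) policy has the optimal order of failures. They also suggest that machine learning models could supply the oracle quantity.

Their upper bound assumes a confidence interval for $z_{k,t}$ that narrows as arm $k$ is pulled. For their history-dependent examples, they derive it from a Gaussian model. A general theory must do without such a model, and then it meets an obstacle. The present score was constructed from the old outcomes, so its average over those outcomes can be arbitrarily misleading. No other estimator avoids this in every round (Section 7.3). One can discard the old outcomes and treat the problem as a non-stationary bandit, but this gives regret of order $T^{2/3}$.

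We show that the old outcomes can be used. We write the present score as a sum of its past changes, and we estimate each change from the outcomes drawn after that change was made. An old change may be large, but many outcomes are available for it. A recent change has few outcomes, but it is small in most rounds. The resulting errors have a small sum, although no individual error is guaranteed to be small. This is enough to settle the optimal failure rates for all oracle quantities that are expected values of bounded scores.

Sections 2 and 3 review earlier work and list our contributions. Section 4 defines the problem. Section 5 states two theorems, each consisting of an upper and a lower bound, and Section 6 proves them. Section 7 treats particular targets, and Section 8 concludes.

## 2 Related Work

For a fixed target, the logarithmic order of failures goes back to Lai and Robbins (1985) and Auer et al. (2002). Nishihara et al. (2016) and Kikkawa and Ohno (2024a) introduced greedy oracles for the max bandit problem. Bubeck et al. (2013) analyzed a UCB policy for discovering new items when the arms have disjoint supports. We take the framework of Kikkawa and Ohno (2024b), but use none of its theorems.

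The closest general results concern non-stationary bandits. If the means have total variation $B$, the optimal dynamic regret is of order $(KB)^{1/3}T^{2/3}$ (Besbes et al., 2014). This rate can be attained up to logarithms without knowing $B$ (Wei and Luo, 2021), and it persists when the means can only decrease (Seznec et al., 2020). Square-root rates are known when the number of changes is bounded (Garivier and Moulines, 2011; Auer et al., 2019). A history-dependent score, however, may change in every round.

Estimating a data-dependent query is the subject of adaptive data analysis (Dwork et al., 2015). There the sample is protected by limiting what the analyst learns, whereas our scores may read every outcome. Leave-one-out estimators apply to symmetric and stable rules (Chatterjee et al., 2025). The closest estimator to ours is that of Pardeshi et al. (2025), who evaluate each new sample on two consecutive models and use algorithmic stability to weight a recursive update. We assume neither symmetry nor a stability rate.

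Several of our tools are borrowed. Telescoping over levels comes from multilevel Monte Carlo (Giles, 2008), and the median of means is standard (Lugosi and Mendelson, 2019). A bonus that grows while an arm is idle appears in Slivkins and Upfal (2008). Our second index resembles the estimator of Kaplan and Meier (1958), and it minimizes over windows as in Seznec et al. (2020). One lower bound combines short-lived changes (Garivier and Moulines, 2011) with secret sharing (Shamir, 1979), in the spirit of Elder (2016).

## 3 Contributions

- We give a policy with regret $\tilde O(\sqrt{KTV})$ for every history-dependent score. It needs no model of the arms, no complexity bound on the scores, and no knowledge of $V$.
- We prove a matching lower bound on failures of every size. It holds even if the player sees the outcomes and knows the scoring rule.
- For diminishing returns, we determine the optimal number of failures up to a universal constant. It is logarithmic in $T$ and contains a factor $\ln(1/\Delta)$ that is absent from the classical problem.
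- We obtain square-root regret for targets defined by a Bayesian model, with no dependence on the dimension of the model.

## 4 Preliminaries

We write $[T]=\{1,\dots,T\}$ and $P_kf=\int f\,dP_k$. The letters $C$ and $c$ denote positive universal constants.

**Definition 1 (bandit problem).** There are $K\ge2$ unknown distributions $P_1,\dots,P_K$ on a measurable space $\mathcal X$, and a filtration $(\mathcal F_t)$. The *score* $\phi_t:\mathcal X\to[0,1]$ and the pulled arm $k(t)$ are determined by $\mathcal F_{t-1}$, and $\phi_t$ is jointly measurable. The outcome $X_t$ is $\mathcal F_t$-measurable and has law $P_{k(t)}$ given $\mathcal F_{t-1}$. The oracle quantity is
$$z_{k,t}=P_k\phi_t .$$
After round $t$, the player observes $\phi_1(X_t),\dots,\phi_t(X_t)$. We call this *re-scoring feedback*.

**Remark.** The scores may be chosen by an adaptive adversary who knows the distributions. In the usual applications, the player sees $X_t$ and knows the rule that maps the history to $\phi_t$. We call this the *known-rule setting*. There the player can compute the re-scoring feedback without additional pulls.

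**Definition 2 (failures and regret).** Let $z_t^*=\max_kz_{k,t}$ and $\Delta_t=z_t^*-z_{k(t),t}$. The number of $\Delta$-failures and the regret are
$$N_\Delta(T)=\sum_{t\in[T]}\mathbb I[\Delta_t\ge\Delta],\qquad R(T)=\sum_{t\in[T]}\Delta_t .$$

**Remark.** We always have $N_\Delta(T)\le R(T)/\Delta$. If all nonzero gaps are at least $\Delta$, then $N_\Delta$ is the failure count of Kikkawa and Ohno (2024b).

**Definition 3 (quadratic variation).** Put $\phi_0=0$ and $\sigma^2(r,s)=\max_kP_k(\phi_s-\phi_r)^2$. Define
$$\omega(r,s)=\max_{r\le t_0<\dots<t_n\le s}\ \sum_{i=1}^n\sigma^2(t_{i-1},t_i),\qquad V=1+\omega(1,T).\tag{1}$$

**Remark.** The quantity $V$ is random, and $\omega(0,T)\le V$. A fixed score has $V=1$. In general, $V\le1+\sum_{t<T}\max_kP_k|\phi_{t+1}-\phi_t|$, and $V$ can be much smaller than this bound.

**Definition 4 (diminishing returns).** The scores have *diminishing returns* if $\phi_{t+1}(x)\le\phi_t(x)$ for all $t$ and $x$.

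## 5 Key Claims

### 5.1 Arbitrary scores

**Theorem 1 (order optimality for arbitrary scores).** *Let $v\ge2$, $0<\Delta\le1/4$, and $T\ge Kv/\Delta^2$. Over possibly random problems with $\mathbb E V\le v$, the minimax expected number of $\Delta$-failures is $\sqrt{KTv}/\Delta$, and the minimax expected regret is $\sqrt{KTv}$, each up to a factor $O(\ln^3T)$. Algorithm 1 attains both without knowing $v$ or $\Delta$.*

Let $b$ be the smallest odd integer with $b\ge8\ln(4KT^4)$, and let $\ell=\lceil\sqrt{KT}\rceil$. Take the first $bh$ outcomes of arm $k$ in rounds $s,s+1,\dots$, and split them into $b$ consecutive blocks of size $h$. We write $\operatorname{med}_{k,s,h}(f)$ for the median of the $b$ block means of $f$.

**Algorithm 1 (multilevel UCB).** In each round $t\in[T]$:

1. *Estimate the variation.* For $0\le r<s\le t$, put $h(s,t)=\lfloor(t-s)/(b\ell)\rfloor$ and
$$\hat\sigma_t^2(r,s)=\max_k\operatorname{med}_{k,s,h(s,t)}\big((\phi_s-\phi_r)^2\big),$$
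with value $0$ if $h(s,t)=0$. Form $\hat\omega_t$ from $\hat\sigma_t^2$ as in (1). Let $v_t$ be the smallest of $1,2,4,\dots$ that is at least $\max_{t'\le t}\hat\omega_{t'}(0,t')$.

2. *Estimate each arm.* Suppose that arm $k$ has been pulled $n$ times. Let $J$ be the number of integers $j\ge0$ with $b2^j\le n$. For $j<J$, let $s_j$ be the round of the arm's $(b2^j)$-th most recent pull, and put $s_J=0$. Compute
$$\hat z_{k,t}=\sum_{j<J}\operatorname{med}_{k,s_j,2^j}(\phi_{s_j}-\phi_{s_{j+1}}),\qquad S_{k,t}=\sum_{j\le J}2^{-j}(t-s_j).$$

3. *Pull.* If $t\equiv k\pmod\ell$ for some $k\in[K]$, pull arm $k$. Otherwise, pull an arm that maximizes
$$z^{\rm UCB}_{k,t}=\hat z_{k,t}+\sqrt{\frac{v_t}{KT}}\;S_{k,t}.$$

Every arm is pulled in any $\ell$ consecutive rounds, so the outcomes needed in step 1 are available. Each outcome is evaluated only under scores fixed before it was drawn. The bonus $S_{k,t}$ measures how old the arm's data are.

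Theorem 1 follows from the next two propositions and Jensen's inequality. For the lower bound on regret, take $\Delta=1/4$ in Proposition 2.

**Proposition 1 (upper bound).** *For every problem and every $T\ge K$, Algorithm 1 satisfies*
$$R(T)\le C\sqrt{KTV}\,\ln^3T$$
*with probability at least $1-1/T$.*

**Proposition 2 (lower bound).** *Let $v\ge2$, $0<\Delta\le1/4$, and $T\ge Kv/\Delta^2$. There are a scoring rule and a prior on $(P_1,\dots,P_K)$ such that every policy in the known-rule setting has*
$$\mathbb EV\le v\qquad\text{and}\qquad\mathbb EN_\Delta(T)\ge\frac{\sqrt{KTv}}{192\,\Delta}.$$

### 5.2 Diminishing returns

Proposition 2 shows that bounded variation does not give logarithmically many failures. Diminishing returns do.

**Theorem 2 (order optimality for diminishing returns).** *Let $0<\Delta\le1/16$ and $T\ge(K/\Delta)^8$. Over problems with diminishing returns and re-scoring feedback,*
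$$\inf_{\rm policies}\ \sup_{\rm problems}\ \mathbb EN_\Delta(T)=\Theta\!\left(\frac{K\ln T\,\ln(1/\Delta)}{\Delta^2}\right).$$
*Algorithm 2 attains this order without knowing $T$ or $\Delta$.*

**Algorithm 2 (telescoping UCB).** In round $t$, put $L_t=\ln(4Kt^5)$.

1. Suppose that arm $k$ has been pulled $n$ times. Let $f_i$ and $Y_i$ be the score and the outcome at its $i$-th pull, and put $a_s=n-s+1$. For integers $r,m\ge1$ with $a_r>2m$, compute
$$B(r,m)=\frac{\sum_{i=r}^nf_r(Y_i)}{a_r-m}-\sum_{s=r+1}^n\frac{\sum_{i=s}^n(f_{s-1}-f_s)(Y_i)}{a_s+m}+\frac{2L_t}m .$$

2. Let $z^{\rm UCB}_{k,t}$ be the minimum of $1$ and all these numbers. Pull an arm with the largest index.

Theorem 2 consists of the next two propositions, with $u=1$ in the first.

**Proposition 3 (upper bound).** *Run Algorithm 2 on a problem with diminishing returns. There is a random variable $W\ge0$ with $\mathbb EW\le2$ for which the following hold almost surely.*

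*(a) For all $T$ and all $0<\Delta\le u\le1$, the number of rounds $t\le T$ with $\Delta_t\ge\Delta$ and $z_{k(t),t}\le u$ is at most*
$$W+324\,KL_T\,\frac u{\Delta^2}\ln\frac{12u}\Delta .$$

*(b) For all $T\ge K$, we have $R(T)\le W+1+C\sqrt{KZ\ln^3T}$, where $Z=\sum_{t\le T}z_t^*\le T$.*

**Proposition 4 (lower bound).** *Let $0<\Delta\le1/16$ and $T\ge(K/\Delta)^8$. For every policy with re-scoring feedback, there is a problem with deterministic scores and diminishing returns on which*
$$\mathbb EN_\Delta(T)\ge c\,K\ln T\,\ln(1/\Delta)/\Delta^2 .$$

## 6 Proofs

### 6.1 Proof for Proposition 1

Continue the game after round $T$ by pulling the arms in turn. Given $\mathcal F_{s-1}$, the successive outcomes of arm $k$ from round $s$ onward are i.i.d. with law $P_k$. Moreover, $g=\phi_s-\phi_r$ is then a fixed function for every $r<s$.

Let $\bar f_h$ be the mean of $f$ over $h$ fresh draws from $P_k$. Call $y$ *central* for $\bar f_h$ if both $\mathbb P[\bar f_h\le y]$ and $\mathbb P[\bar f_h\ge y]$ are at least $1/4$. The other values form two half-lines, each of probability at most $1/4$. By Hoeffding's inequality, $\operatorname{med}_{k,s,h}(f)$ is therefore central except with probability $2e^{-b/8}$.

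Apply this to all $k\in[K]$, $0\le r<s\le T$, $h\in[T]$, and $f\in\{g,g^2\}$. All these medians are central with probability at least $1-4KT^3e^{-b/8}\ge1-1/T$. We work on this event.

**Lemma 1.** *Let $g=\phi_s-\phi_r$, let $h,h'\in[T]$, and put $y=\operatorname{med}_{k,s,h'}(g^2)$. Then*
$$y\le4P_kg^2,\qquad|P_kg|\le2\sqrt y+\frac4{h'},\qquad|\operatorname{med}_{k,s,h}(g)-P_kg|\le6\sqrt{\frac yh}+\frac{40}{h'}.$$

*Proof.* The first claim follows from centrality and Markov's inequality. For the others, split $g=g'+g''$, where $g'=g\,\mathbb I[g^2\le h'y]$. We claim that
$$P_k(g')^2\le4y,\qquad P_k|g''|\le4/h'.\tag{2}$$

Suppose that $y>0$, and put $\zeta=g^2/(h'y)$. By centrality, $h'$ independent copies of $\zeta$ have sum at most $1$ with probability at least $1/4$. Hence $(P_ke^{-\zeta})^{h'}\ge1/(4e)$, so $h'P_k(1-e^{-\zeta})\le\ln(4e)$. Since $1-e^{-\zeta}\ge(1-1/e)\min(\zeta,1)$, we obtain $P_k\min(\zeta,1)\le4/h'$. This gives (2), because $|g|\le1$. If $y=0$, then $g'=0$ and $P_k[g=0]^{h'}\ge1/4$, which also gives (2).

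The second claim is immediate from (2). By the inequalities of Chebyshev and Markov, with probability at least $7/9$ the mean of $g'$ over $h$ draws is within $6\sqrt{y/h}$ of $P_kg'$, and the mean of $|g''|$ is at most $36/h'$. Thus $\bar g_h$ lies within $6\sqrt{y/h}+40/h'$ of $P_kg$ with probability greater than $3/4$. An interval of probability greater than $3/4$ contains every central value. ∎

The first claim of the lemma gives $\hat\omega_t(0,t)\le4V$, and hence
$$v_t\le8V\qquad\text{for all }t.\tag{3}$$

An *epoch* is a maximal interval of rounds on which $v_t$ is constant. Fix an epoch with value $v$ and last round $\tau$, and put $\eta=\sqrt{v/(KT)}$. Its last $b\ell$ rounds contribute at most $b\ell$ to the regret. For every earlier round $t$ of the epoch, we have $h(t,\tau)\ge1$, and we define
$$\rho_t=\frac1{h(t,\tau)},\qquad M_t=\max_{0\le r<t}\frac{\hat\omega_\tau(r,t)}{t-r}.$$
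For $r<s\le t$, we then have $\hat\sigma_\tau^2(r,s)\le M_t(t-r)$ and $1/h(s,\tau)\le\rho_t$. We will also use $J+1\le b$ and $1+\ln T\le b$.

*The error in one round.* For any arm $k$,
$$z_{k,t}=P_k(\phi_t-\phi_{s_0})+\sum_{j<J}P_k(\phi_{s_j}-\phi_{s_{j+1}}).$$
Apply Lemma 1 to each difference, with $h'=h(s,\tau)$ for its later endpoint $s$. Use the second claim for the first term and the third claim for the others. Then
$$\begin{aligned}
|\hat z_{k,t}-z_{k,t}|&\le2\sqrt{M_t(t-s_0)}+6\sum_{j<J}\sqrt{M_t2^{-j}(t-s_{j+1})}+40b\rho_t\\
&\le9\sqrt{bM_tS_{k,t}}+40b\rho_t\\
&\le\eta S_{k,t}+\xi_t,\qquad\text{where }\xi_t=\frac{21bM_t}\eta+40b\rho_t .
\end{aligned}$$
The second line uses the Cauchy–Schwarz inequality. The term $\xi_t$ does not depend on the arm. Therefore, in a round in which the index is maximized,
$$z_t^*\le z^{\rm UCB}_{k(t),t}+\xi_t\le z_{k(t),t}+2\eta S_{k(t),t}+2\xi_t.\tag{4}$$

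*The sum of the bonuses.* Let $t_1<t_2<\cdots$ be the rounds up to $T$ in which one arm is pulled, and put $t_i=0$ for $i\le0$. At the $i$-th pull, $s_j=t_{i-b2^j}$ for every $j\le J$. By telescoping, $\sum_i(t_i-t_{i-m})\le mT$ for every $m$. Each of the at most $b$ levels thus contributes at most $bT$ for this arm, and
$$\sum_tS_{k(t),t}\le Kb^2T.\tag{5}$$

*The sum of the $M_t$.* The function $\hat\omega_\tau$ is superadditive over non-overlapping intervals, and $\hat\omega_\tau(0,\tau)\le v$. Fix $\lambda>0$. Take the largest $t$ with $M_t\ge\lambda$, choose a maximizing $r$, and repeat among the rounds up to $r$. The resulting disjoint intervals $(r,t]$ cover all rounds with $M_t\ge\lambda$. Each satisfies $\lambda(t-r)\le\hat\omega_\tau(r,t)$, so there are at most $v/\lambda$ such rounds. Hence the $i$-th largest value of $M_t$ is at most $v/i$, and
$$\sum_tM_t\le bv.\tag{6}$$

Finally, $h(t,\tau)$ takes each value at most $b\ell$ times, so $\sum_t\rho_t\le b^2\ell$. By (4)–(6), the unforced pulls of the epoch have total regret at most
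$$b\ell+2\eta Kb^2T+\frac{42b^2v}\eta+80b^3\ell\le Cb^3\sqrt{KTv}.$$
The values $v$ of different epochs are distinct powers of two. By (3), their square roots sum to at most $10\sqrt V$. There are at most $K\lceil T/\ell\rceil\le2\sqrt{KT}$ forced pulls, and $b=O(\ln T)$. This proves the proposition. ∎

**Remark.** The index need not be an upper bound in any particular round. The proof controls its total shortfall $\sum_t\xi_t$. This is possible without knowing $V$ because later outcomes measure how much the score changed earlier.

### 6.2 Proof for Proposition 2

Put
$$\varepsilon=4\Delta,\qquad w=\big\lceil2\sqrt{KT/v}\big\rceil,\qquad p=\frac1{\varepsilon w}.$$
The assumptions give $w\le3\sqrt{KT/v}\le T$ and $p\le1/(2K)$. Divide the rounds into $\lfloor T/w\rfloor$ windows of length $w$. Any remaining rounds keep the score of the last window. Fix a prime $q\ge4T$.

*The arms.* Arm 1 returns a fixed symbol whose score is always $\varepsilon/2$. For each arm $k\ge2$, each window $i$, and each $0\le n\le T$, independently draw a bit $\beta_{k,i,n}\sim\operatorname{Bernoulli}(p)$ and a polynomial
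$$F_{k,i,n}(x)=(1-\beta_{k,i,n})\,x^n+G_{k,i,n}(x).$$
Here $G_{k,i,n}$ is uniform among the polynomials over $\mathbb F_q$ of degree less than $n$, and is zero for $n=0$.

With probability $1-\varepsilon$, arm $k$ returns a blank symbol, whose score is zero. Otherwise it draws a uniform label $x\in\mathbb F_q$ and returns $k$, $x$, and all the values $(F_{k,i,n}(x))_{i,n}$. Given the polynomials, its outcomes are i.i.d.

*The rule.* At the start of window $i$, let $D_k$ be the set of labels seen from arm $k$, and put $n=|D_k|$. Let $\hat F$ be the polynomial of degree less than $n$ that interpolates the observed values of $F_{k,i,n}$ on $D_k$. Throughout the window, a non-blank outcome of arm $k$ has score $1$ if its label $x$ is outside $D_k$ and its $(i,n)$ coordinate equals $\hat F(x)$. Otherwise its score is zero. This rule uses only the observed history.

Call arm $k$ *live* in this window if $\beta_{k,i,n}=1$. We have
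$$F_{k,i,n}(x)-\hat F(x)=(1-\beta_{k,i,n})\prod_{x'\in D_k}(x-x').$$
A live arm therefore has oracle quantity $\varepsilon(1-n/q)\ge3\varepsilon/4$. For any other arm $k\ge2$, the score is zero almost surely.

The values of $F_{k,i,n}$ at $n$ distinct points are uniform on $\mathbb F_q^n$, whatever its bit is. Also, the likelihood of a history factorizes over the polynomials. Hence, given the history at the start of a window, the arms $k\ge2$ are live independently with probability $p$, and independently of all the other polynomials.

*The variation.* We have $\sigma^2(r,s)\le\varepsilon$. Moreover, $\sigma^2(r,s)=0$ unless $r$ and $s$ lie in different windows, at least one of which has a live arm. In any sum in (1), each window takes part in at most two such terms. Thus
$$\mathbb EV\le1+2\varepsilon\cdot\frac Tw\cdot Kp=1+\frac{2KT}{w^2}\le v.$$

*The failures.* Condition on the history at the start of a window. Let $\bar n_k$ be the expected number of pulls of arm $k$ in the window when no arm is live. That case has probability at least $1/2$, and in it every pull of an arm $k\ge2$ is a $\Delta$-failure.

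The case in which only arm $k$ is live has probability at least $p/2$. In it, every pull of another arm is a $\Delta$-failure. The two cases can be coupled to agree until arm $k$ returns a non-blank outcome, which happens within the window with probability at most $\varepsilon\bar n_k$. The expected number of failures in the second case is therefore at least
$$w(1-\varepsilon\bar n_k)-\bar n_k\ge w(1-2\varepsilon\bar n_k).$$
Since $pw=1/\varepsilon$, the expected number of failures in the window is at least
$$\frac12\sum_{k\ge2}\left[\bar n_k+\Big(\frac1\varepsilon-2\bar n_k\Big)_+\right]\ge\frac{K-1}{4\varepsilon}\ge\frac K{32\Delta}.$$
There are at least $T/(2w)$ windows, which gives the claim. ∎

### 6.3 Proof for Proposition 3

Fix an arm with distribution $P$, and use the notation of Algorithm 2. Put $\mu_i=Pf_i$ and $d_s=\mu_{s-1}-\mu_s\ge0$.

**Lemma 2.** *Fix $r\le n$, $m>0$, $L>0$, and deterministic weights $w_r,\dots,w_n>m$. Let $\delta_r,\dots,\delta_n$ be nonnegative functions with $\sum_s\delta_s\le1$, where $\delta_s$ is determined before $Y_s$ is drawn. Put $D=\sum_sw_s^{-1}\sum_{i=s}^n\delta_s(Y_i)$. With probability at least $1-2e^{-L}$, either the arm is never pulled $n$ times, or*
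$$\sum_s\frac{a_sP\delta_s}{w_s+m}-\frac Lm\le D\le\sum_s\frac{a_sP\delta_s}{w_s-m}+\frac Lm .$$

*Proof.* For $\gamma\in\{m,-m\}$, put $g_i=\sum_{s=r}^i(\gamma/w_s)\delta_s$. This function is determined before $Y_i$ is drawn. The running product of $\exp[g_i(Y_i)-P(e^{g_i}-1)]$ over the pulls $r,\dots,n$ is therefore a nonnegative supermartingale starting at $1$. Convexity and the inequality $e^x\le1/(1-x)$ for $x<1$ give
$$e^{g_i}-1\le\sum_{s=r}^i(e^{\gamma/w_s}-1)\delta_s\le\sum_{s=r}^i\frac\gamma{w_s-\gamma}\,\delta_s .$$
Since $\sum_ig_i(Y_i)=\gamma D$, we have
$$\gamma D\le\sum_s\frac{\gamma\,a_sP\delta_s}{w_s-\gamma}+L$$
except with probability $e^{-L}$. The two choices of $\gamma$ give the two bounds. ∎

Apply the lemma twice with $L=L_t$. First use the single function $\delta_r=f_r$ with weight $a_r-m$. Then use $\delta_s=f_{s-1}-f_s$ with weights $a_s+m$ for $s>r$. The second choice is allowed because returns are diminishing. Subtracting the two results gives
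$$\mu_n\le B(r,m)\le\mu_n+\frac{2m\mu_r}{a_r-2m}+\sum_{s=r+1}^n\frac{2m\,d_s}{a_s+2m}+\frac{4L_t}m.\tag{7}$$

Call round $t$ *bad* if (7) fails for some arm and some admissible $n,r,m$ available in that round. All three integers are at most $t$, so this has probability at most $4Kt^3e^{-L_t}=t^{-2}$. Let $W$ be the total number of bad rounds. Then $\mathbb EW\le2$. In every other round, all indices are upper bounds, because $z_{k,t}\le\mu_n$.

*Part (a).* Fix an arm, and let $r$ be its first pull with $\mu_r\le u$. Earlier pulls are not counted. Put $m=\lceil8L_T/\Delta\rceil\le9L_T/\Delta$, and set aside the $6m$ pulls $r,\dots,r+6m-1$.

Consider a later pull, numbered $n+1$, that is a $\Delta$-failure in a round $t\le T$ that is not bad. Then $a_r\ge6m$, and $\Delta\le B(r,m)-\mu_{n+1}$. In (7), we have $4L_t/m\le\Delta/2$ and $1/(a_r-2m)\le2/(a_r+2m)$. Put $c_r=2\mu_r$ and $c_s=d_s$ for $s>r$, so that $\sum_sc_s\le3u$. We obtain
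$$\frac\Delta2\le\sum_{s=r}^{n+1}c_s\,\frac{2m}{n+1-s+2m}.\tag{8}$$

Suppose that there are $A$ such pulls, and sum (8) over them. For each $s$, the values $n+1-s$ that occur are distinct nonnegative integers. Hence
$$\frac{A\Delta}2\le3u\sum_{h=0}^{A-1}\frac{2m}{h+2m}\le6um\ln\Big(1+\frac Am\Big).$$
With $\kappa=12u/\Delta\ge12$, the number $y=A/m$ satisfies $y\le\kappa\ln(1+y)$. The function $y/\ln(1+y)$ is increasing, and $1+2\kappa\ln\kappa\le\kappa^2$. It follows that $y\le2\kappa\ln\kappa$. Outside the bad rounds, this arm thus contributes at most
$$6m+2m\kappa\ln\kappa\le3m\kappa\ln\kappa\le324\,L_T\frac u{\Delta^2}\ln\frac{12u}\Delta .$$
Summing over the arms proves (a).

*Part (b).* The bad rounds and the rounds with $z_t^*\le1/T$ contribute at most $W+1$. Divide the other rounds into at most $1+\log_2T$ classes according to $z_t^*\in(u/2,u]$, where $u\in\{1,1/2,1/4,\dots\}$. For $0<\varepsilon\le1$, a round in class $u$ satisfies
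$$\Delta_t\le2\varepsilon z_t^*+\int_{\varepsilon u}^u\mathbb I[\Delta_t\ge\Delta]\,d\Delta .$$
The count in part (a) now gives
$$R(T)\le W+1+2\varepsilon Z+324KL_T(1+\log_2T)\frac{\ln(12/\varepsilon)}\varepsilon .$$
If $Z\ge K\ln^3T$, take $\varepsilon=\sqrt{K\ln^3T/Z}$, for which $\ln(12/\varepsilon)=O(\ln T)$. Otherwise, use $R(T)\le Z\le\sqrt{KZ\ln^3T}$. ∎

### 6.4 Proof for Proposition 4

Put $J=\lfloor1/(8\Delta)\rfloor$ and $w=\lfloor T/J\rfloor$, and let $H_j$ be the $j$-th harmonic number. Divide the rounds into $J$ stages of length $w$. Any remaining rounds keep the last score.

Outcomes lie in $\{0,1,\dots,J,\infty\}$, and the score in stage $j$ is $\mathbb I[x>j]$. These scores have diminishing returns. The feedback in stage $l$ is a function of $\min(X_t,l+1)$.

In the *base problem*, every arm puts mass $4\Delta$ on each of $1,\dots,J$. Arm 1 puts mass $1/4+\Delta$ on $\infty$, and every other arm puts mass $1/4$ there. The remaining mass is at $0$. Every pull of an arm $k\ge2$ is a $\Delta$-failure. Let $n_{k,l}$ be the expected number of pulls of arm $k$ in stage $l$ of this problem.

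For $k\ge2$ and $j\in[J]$, the *alternative* $(k,j)$ changes only arm $k$. For each $i\in[j]$, it moves mass
$$\epsilon_i=\frac{2\Delta}{H_j\,(j-i+1)}\le2\Delta$$
from $i$ to $\infty$. The total mass moved is $2\Delta$. In stage $j$, every pull of an arm other than $k$ is therefore a $\Delta$-failure.

Consider one observation of arm $k$ in a stage $l\le j$. Its Kullback–Leibler divergence from the base problem to the alternative is at most the chi-square divergence, which is at most
$$\sum_{i\le l}\frac{\epsilon_i^2}{2\Delta}+4\Big(\sum_{i\le l}\epsilon_i\Big)^2\le\Big(\frac1{2\Delta}+4J\Big)\sum_{i\le l}\epsilon_i^2\le\frac{8\Delta}{H_j^2\,(j-l+1)}.\tag{9}$$

Let $N^*$ be the largest value of $\mathbb EN_\Delta(T)$ over all these problems. If $N^*>\sqrt T$, the claim follows from $T\ge(K/\Delta)^8$. Assume that $N^*\le\sqrt T$.

Let $E$ be the event that arm $k$ is pulled in at least half of stage $j$. Write $\mathbb P$ and $\mathbb P'$ for the laws of the player's history up to the end of that stage, in the base problem and in the alternative. Markov's inequality gives $\mathbb P[E]+\mathbb P'[E^c]\le4N^*/w$. The Bretagnolle–Huber inequality states that
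$$\mathbb P[E]+\mathbb P'[E^c]\ge\tfrac12e^{-\operatorname{KL}(\mathbb P,\mathbb P')}$$
(Lattimore and Szepesvári, 2020, Theorem 14.2). Since $w\ge4\Delta T$, we obtain
$$\operatorname{KL}(\mathbb P,\mathbb P')\ge\ln\frac w{8N^*}\ge\frac14\ln T .$$
The chain rule and (9) now give
$$\sum_{l\le j}\frac{n_{k,l}}{j-l+1}\ge\frac{H_j^2\ln T}{32\Delta}.$$

Sum this over $J/2<j\le J$. The coefficient of each $n_{k,l}$ is at most $H_J$, and $H_j\ge H_J/2$ in this range. Hence
$$\sum_ln_{k,l}\ge\frac{JH_J\ln T}{256\,\Delta}.$$
Finally, $J\ge1/(16\Delta)$ and $H_J\ge\frac14\ln(1/\Delta)$. Summing over $k\ge2$ proves the claim. ∎

**Remark.** The alternative spreads its perturbation over all ages, in inverse proportion to the age. This is the source of the factor $\ln(1/\Delta)$, and it matches the harmonic kernel in (8).

## 7 Discussion

### 7.1 Total reward, maximal reward, and other targets with diminishing returns

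For rewards in $[0,1]$ with current record $r^{\max}_{t-1}$, the scores
$$x,\qquad(x-r^{\max}_{t-1})_+,\qquad\mathbb I[x>r^{\max}_{t-1}]$$
give the total-reward, max, and probability-of-improvement problems of Kikkawa and Ohno (2024b). All three have diminishing returns. So does the marginal gain of any monotone submodular utility of the collected outcomes, provided that the gains are at most one. Examples include the sum of the best $m$ rewards, the hypervolume of a Pareto front, and the number of distinct items found. Algorithm 2 handles all of them without modification.

By Proposition 3, if the nonzero gaps are bounded away from zero, the total number of failures is $O(\ln T)$ almost surely. For a single maximum, however, the gaps tend to zero. We then bound the failures of each fixed size, but not the count of all failures.

### 7.2 Targets defined by a machine learning model

The quadratic variation can be small even when the score moves in both directions in every round.

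**Corollary 1.** *Suppose that $(\phi_t(x))_t$ is a supermartingale with respect to $(\mathcal F_{t-1})_t$ for every $x$. Then, for $T\ge K$, Algorithm 1 satisfies*
$$\mathbb ER(T)\le CK\sqrt T\,\ln^4T .$$

*Proof.* Let $(U_i)$ be a supermartingale in $[0,1]$. The identity
$$(U_{i+1}-U_i)^2=U_{i+1}^2-U_i^2+2U_i(U_i-U_{i+1})$$
gives $\mathbb E(U_{i+1}-U_i)^2\le\mathbb E[U_{i+1}^2-U_i^2]+2\,\mathbb E[U_i-U_{i+1}]$. The expected squared increments thus sum to at most $3$.

The dyadic subintervals of $[1,T]$ have $\Lambda\le1+\log_2T$ different lengths. Every integer interval is a concatenation of at most $2\Lambda$ of them, and non-overlapping intervals use different ones. By the Cauchy–Schwarz inequality,
$$V\le1+2\Lambda\sum_k\ \sum_{[r,s]\text{ dyadic}}P_k(\phi_s-\phi_r)^2 .$$
Apply the bound above to each length and each $x$. This gives $\mathbb EV\le1+6K\Lambda^2$. Now use Proposition 1 and Jensen's inequality. ∎

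Suppose, for example, that the arms generate molecules and that a property $y(x)\in[0,1]$ is drawn from the prior of a Bayesian model. The posterior probability that $x$ meets a specification is a martingale. The posterior variance of $y(x)$ and its posterior expected improvement are supermartingales. Corollary 1 applies to each, regardless of the dimension of the model. For a misspecified or non-Bayesian model, Proposition 1 still holds with the realized $V$.

### 7.3 Confidence intervals need not narrow

The following example is a version of one by Elder (2016). Let $\mathcal X=\mathbb F_q^{n+1}$, and give score $1$ to the vectors outside the span of the earlier outcomes. This score has diminishing returns.

Let an arm be uniform either on $\mathcal X$ or on a uniformly random hyperplane through the origin. In both cases, its first $n$ outcomes are linearly independent with probability $1-O(1/q)$, and they are then uniform among such tuples. Yet the next oracle quantity is $1-1/q$ in the first case and $0$ in the second.

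Thus no number of pulls guarantees a narrow confidence interval that is valid for all distributions. The interval condition of Kikkawa and Ohno (2024b) cannot hold at this level of generality, although Theorem 2 shows that a UCB policy remains order-optimal.

### 7.4 Relation to previous theory on lower bounds

Take any non-stationary Bernoulli bandit with means $\mu_{k,t}$ and variation $\sum_t\max_k|\mu_{k,t+1}-\mu_{k,t}|\le B$. Let arm $k$ return $(k,U)$, with $U$ uniform on $[0,1]$, and use the score $\mathbb I[U\le\mu_{k,t}]$. Then $V\le1+B$.

For $1/K\le B\le T/K$, Besbes et al. (2014, Theorem 1) show that a player who sees only $\phi_t(X_t)$ suffers worst-case expected regret at least $c(KB)^{1/3}T^{2/3}$. With re-scoring feedback, Proposition 1 gives $\tilde O(\sqrt{KT(1+B)})$. The improvement in the exponent therefore requires the additional feedback, which a player who knows the target already has.

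## 8 Summary

We determined the optimal failure rates for oracle quantities that are expected values of bounded, history-dependent scores. For arbitrary scores, the rate is $\sqrt{KTV}/\Delta$ up to logarithms, and it can be attained without knowing the quadratic variation $V$. Under diminishing returns, it is $K\ln T\ln(1/\Delta)/\Delta^2$ up to a constant. Neither result needs a model of the outcome distributions.

Some questions remain. Theorem 1 leaves a gap of $\ln^3T$. Proposition 4 is proved for re-scoring feedback, and we do not know whether the factor $\ln(1/\Delta)$ is necessary in the known-rule setting. Our benchmark is the best arm for the player's own history, which need not agree with an optimal plan for the whole horizon. It would also be useful to treat nonlinear oracle quantities and to find implementations that store only a few past scores.
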